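# Rigidity of Sequential Additivity and the Minimax Cost of Dynamic Policies with Spatio-temporal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Imai, Lyall and Papadogeorgou (2026) evaluate and learn $M$-period policies for $n$ interfering units. They assume that, under every policy in a class, the outcome has interactions of order at most $\beta$ among the treatments of each period. Their weights have variance of order $n^{\beta M}$. We study how far this can be reduced when propensity scores are known. Consider linear or logistic classes that use each unit's previous treatment and contain exogenous covariates in general position. We show that the assumption is then rigid: no interaction, within or across periods, can involve more than $\beta$ units. If propensity scores depend only on a unit's policy covariates, this yields unbiased weights with variance of order $n^\beta$, for fixed $M$, $\beta$ and overlap. Under Bernoulli assignment, lower bounds match the resulting mean squared error up to a factor $O(M)$ and, for a family of linear classes, the regret up to $O(M)$ and a logarithm. If each propensity score may use one covariate hidden from the policy, the order $n^{\beta M}$ is unavoidable. Finally, when such a class also uses a lagged outcome that is additive in treatments, a unit whose treatment has an effect can receive spillovers in the preceding period from at most $2(\beta-1)$ other units.

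## 1 Introduction

Policy learning uses past data to select treatment rules with high average outcomes (e.g., Kitagawa and Tetenov, 2018). When treatments spill over across units and carry over in time, the relevant treatment is an entire space-time array. The variance of standard inverse probability weights is exponential in the size of this array.

Zhou et al. (2026) address the problem with a sequential additive model. They truncate each period's weight at interactions of order $\beta$ and multiply the $M$ truncated weights. With propensity scores in $[\eta,1-\eta]$, the second moment of the product can reach $C_\beta(n,\eta)^M$, where

$$C_\beta(n,\eta)=\sum_{k=0}^{\beta}\binom nk\Big(\frac1\eta-1\Big)^k .$$

Their finite-sample regret bound from $T$ periods is proportional to $C_\beta(n,\eta)^M/\sqrt T$. They leave open how to control this growth in $M$.

In this paper, we show that the answer depends on which variables the policy may use. Their model must hold for every policy in the class, and the class in their application uses each unit's previous treatment. A policy that copies this treatment turns an interaction across periods into an interaction within one period, which the model restricts. We characterize the interactions that survive, provided that the class can distinguish units (Section 3). This proviso holds for linear classes with exogenous covariates in general position, and for any open set of logistic rules with one generic exogenous covariate. All other covariates may respond arbitrarily to past treatments.

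For such classes, suppose that propensity scores are known and depend only on a unit's policy covariates. One may then multiply the weights over time first and truncate across units afterwards (Section 4). This reduces the bound on the second moment

$$\text{from}\quad C_\beta(n,\eta)^M\quad\text{to}\quad C_\beta(n,\eta^M).$$

For $n=100$, $M=4$, $\beta=1$ and $\eta=1/2$, these numbers are about $10^8$ and $1{,}501$. Under Bernoulli assignment, no estimator improves the resulting bound on the mean squared error by more than a factor $O(M)$. We also show that the gain is lost if the propensity score uses a covariate hidden from the policy. Section 5 gives the corresponding regret bounds.

Rigidity also limits where the model applies. When these rules use an additive lagged outcome, the model excludes dense spillovers onto any unit whose treatment matters. Section 6 discusses what this means for the study of aid in Iraq by Zhou et al. (2026).

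**Related Literature.** Weights truncated at a given interaction order are due to Swaminathan et al. (2017), Cortez-Rodriguez et al. (2023) and Zhang and Imai (2023) in single-period settings. Minimax theory for single-period network experiments is developed by Kandiros et al. (2026) and Karwa and Airoldi (2026).

In reinforcement learning, Tang et al. (2022) derive additive action-value functions from decoupled dynamics. Rebello et al. (2023) use that decoupling to weight each component's reward along its own trajectory. We argue in the opposite direction, for any interaction order and without observing component rewards. Chen and Peng (2025) relate a different notion of value decomposition to separability of the transition matrix.

It is known that models imposed on all policies can have hidden consequences. Weisz et al. (2023) show that linear realizability for all policies makes a decision process linear outside the states where actions hardly matter. Our Lemma A.1 adapts their idea of combining policies to multiply a treatment effect by an arbitrary function of the state. See also Wang et al. (2023, Appendix D) and the null paradox of Robins and Wasserman (1997). These works do not bound the number of interacting units. Our example with a hidden covariate is in the spirit of the horizon lower bound of Wang et al. (2021).

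## 2 The Problem Formulation

### 2.1 Spatio-Temporal Data Structure

We use the design-based setting of Zhou et al. (2026). Unit $i\in[n]$ receives treatment $W_{ti}\in\{0,1\}$ in period $t\le T$. Potential outcomes and covariates are fixed functions of the treatment path of all units. We assume $|Y_{ti}|\le1$ and write $\bar Y_t=n^{-1}\sum_iY_{ti}$. The history $H_{t-1}$ contains everything observed before $W_t$ is assigned.

The policy covariates $Z_{ti}$ are computed from $H_{t-1}$. Let $\mathcal Z_{ti}$ be the finite set of their values over all treatment paths. A covariate is *exogenous* if its value is the same on every path.

### 2.2 Policies and their Value

A rule maps $(i,Z_{ti})$ to a treatment probability and treats units independently. Given a class $\Pi$ of rules, a policy is a sequence $\pi=(\pi_1,\dots,\pi_M)\in\Pi^M$.

Fix $t\ge M$ and $H_{t-M}$. Label the periods of the window $t-M+1,\dots,t$ by $m=1,\dots,M$, and let $x_m\in\{0,1\}^n$ be their treatments. (Zhou et al. number these periods backward.) Then $Z_{mi}$ is a function of $x_{<m}$.

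We identify a function on the cube with its multilinear polynomial. For a function $F(x_{\le m})$ and real functions $p_1,\dots,p_n$, define

$$(\mathsf E_pF)(x_{<m})=F\big(x_{<m},\,p_1(Z_{m1}),\dots,p_n(Z_{mn})\big).$$

When $p$ is a rule, this averages $F$ over the treatments of period $m$. For an outcome $Y$ at time $t$, set

$$Q_M^\pi=Y(x_{\le M}),\qquad Q^\pi_{m-1}=\mathsf E_{\pi_m}Q^\pi_m .$$

Let $V_t^\pi$ be $Q_0^\pi$ for $Y=\bar Y_t$. With $N=T-M+1$, the policy value is $V^\pi=N^{-1}\sum_{t=M}^TV_t^\pi$. The regret of $\hat\pi$ is $\sup_{\pi\in\Pi^M}V^\pi-V^{\hat\pi}$.

## 3 The Structure of Sequentially Additive Outcomes

### 3.1 Assumptions

The first two assumptions restate Assumptions 1, 2 and 4 of Zhou et al. (2026). We take the propensity scores to be known and allow equality in the overlap bound.

**Assumption 1 (Treatment assignment).** Given $H_{t-1}$ and all potential outcomes and covariates, the $W_{ti}$ are independent. Their probabilities $e_{ti}$ are known functions of $H_{t-1}$ with values in $[\eta,1-\eta]$, where $0<\eta\le1/2$.

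**Assumption 2 (Sequential additivity).** There are orders $\beta_1,\dots,\beta_M\in[n]$ such that $Q_m^\pi$ has degree at most $\beta_m$ in $x_m$. This holds for every outcome $Y_{tj}$ with $t\ge M$, every history, every $m$ and every $\pi\in\Pi^M$.

We call $\Pi$ *$b$-separating* at time $t$ if the functions

$$\pi\mapsto\prod_{i\in S}\pi(i,z_i),\qquad S\subseteq[n],\ |S|\le b,\ z_i\in\mathcal Z_{ti},$$

are linearly independent on $\Pi$.

**Assumption 3 (Policy class).** There are sets $L_i\subseteq[n]$ such that $Z_{ti}$ determines $(W_{t-1,j})_{j\in L_i}$. In addition, $\Pi$ is $(\max_m\beta_m)$-separating at every time.

Our main case is $L_i=\{i\}$, which we call the *own-lag* case. Separation holds for the usual classes, even though their coefficients are shared by all units.

**Proposition 1 (Separating classes).** Let $Z_{ti}\in\mathbb R^q$ contain an exogenous subvector $s_{ti}$. Consider the linear class $\{\mathbb 1(\gamma^\top Z_{ti}>0):\gamma\in\mathbb R^q\}$ and the logistic class $\{\operatorname{expit}(\gamma^\top Z_{ti}):\gamma\in O\}$, where $O$ is any nonempty open set.

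(a) If any $b+1$ or fewer of $s_{t1},\dots,s_{tn}$ are linearly independent, both classes are $b$-separating at time $t$.

(b) If the $n$ values of one exogenous coordinate are linearly independent over $\mathbb Q$, the logistic class is $b$-separating at time $t$ for every $b$.

For $b=1$, part (a) needs only an intercept and one exogenous covariate with distinct values. Unit-specific intercepts satisfy (a) for every $b$. Part (b) holds almost surely when the covariate's values have a joint density.

### 3.2 Rigidity

An interaction is a set $A\subseteq[M]\times[n]$ of period-unit cells. Let $A_m$ be its set of units in period $m$, and write $L(B)=\bigcup_{i\in B}L_i$. Define, backward in time,

$$B_{M+1}=\emptyset,\qquad B_m=A_m\cup L(B_{m+1}).$$

Thus $B_m$ lists the treatments of period $m$ that belong to $A$ or can be passed on to it by a policy. We call $A$ *admissible* if $|B_m|\le\beta_m$ for all $m$. The family $\mathcal A$ of admissible sets is closed under taking subsets.

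**Theorem 1 (Rigidity).** Under Assumptions 2 and 3, every outcome at time $t\ge M$ has the form

$$Y(x)=\sum_{A\in\mathcal A}c_A\prod_{(m,i)\in A}x_{mi},\tag{1}$$

with coefficients that may depend on the unit, on $t$ and on $H_{t-M}$. Conversely, if $Z_{ti}$ consists of exogenous covariates and $(W_{t-1,j})_{j\in L_i}$, then outcomes of the form (1) satisfy Assumption 2 for every class $\Pi$.

The statistical cost of the model will be

$$K=\sum_{A\in\mathcal A}\Big(\frac1\eta-1\Big)^{|A|}.$$

For equal orders $\beta_m=\beta$, there are three basic regimes.

| Previous treatments used by a unit's rule | Admissible interactions | $K$ |
|---|---|---|
| None | At most $\beta$ cells in each period | $C_\beta(n,\eta)^M$ |
| Its own | Any cells of at most $\beta$ units | $C_\beta(n,\eta^M)$ |
| Those of more than $\beta$ units | At most $\beta$ cells, all in the first period | $C_\beta(n,\eta)$ |

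In the last regime, the treatments of the final $M-1$ periods have no effect at all. In the own-lag case with unequal orders, $C_{\beta_1}(n,\eta)\le K\le C_{\beta_1}(n,\eta^M)$. The exponent of $n$ is therefore $\beta_1$ rather than $\sum_m\beta_m$.

Separation cannot simply be dropped. Let $M=2$, let all units share one rule based on their own lag alone, and put $y=2x-1$. The outcome $(y_{11}y_{22}-y_{12}y_{21})/2$ satisfies Assumption 2 with orders $(1,1)$, although two units interact.

### 3.3 Policies that use lagged outcomes

**Theorem 2 (Spillovers must be sparse).** Let $M\ge2$ and $t\ge M$. Suppose that Assumption 2 holds and that $\Pi$ is $\beta_M$-separating at time $t$. Fix the treatments before period $t-1$, and let unit $i$ satisfy the following conditions.

1. $Z_{ti}$ determines $Y_{t-1,i}$, which is an affine function of $W_{t-1}$.
2. For some values of the other treatments in periods $t-1$ and $t$, changing $W_{ti}$ changes some outcome at time $t$.

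Then $Y_{t-1,i}$ depends on at most $2\beta_{M-1}$ coordinates of $W_{t-1}$. If $Z_{ti}$ also determines $W_{t-1,i}$, it depends on the treatments of at most $2(\beta_{M-1}-1)$ other units, and this bound is attained.

The affine form in the first condition is automatic when $\beta_M=1$ and $t>M$. The proofs for this section are in Appendices A and B.

## 4 Policy Evaluation

### 4.1 An estimator with smaller variance

**Assumption 4 (Local assignment).** $e_{ti}=f_{ti}(Z_{ti})$ for fixed functions $f_{ti}$.

This covers Bernoulli experiments, as well as designs that respond to any variable available to the unit's rule. Within a window, write $\pi_{mi}=\pi_m(i,Z_{mi})$ and define

$$\xi_{mi}=\frac{(\pi_{mi}-e_{mi})(W_{mi}-e_{mi})}{e_{mi}(1-e_{mi})},\qquad \xi_A=\prod_{(m,i)\in A}\xi_{mi},\qquad R_t^\pi=\sum_{A\in\mathcal A}\xi_A .$$

Here $1+\xi_{mi}$ is the usual inverse probability weight of one cell. Our estimator is $\hat V^\pi=N^{-1}\sum_tR_t^\pi\bar Y_t$.

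When every $L_i$ is empty, $R_t^\pi$ is the weight of Zhou et al. (2026). In the own-lag case with equal orders,

$$R_t^\pi=\sum_{|S|\le\beta}\ \prod_{i\in S}\Big\{\prod_{m=1}^M(1+\xi_{mi})-1\Big\},$$

which can be computed in $O(n(M+\beta))$ operations.

**Theorem 3 (Upper bound).** Under Assumptions 1–4, every policy satisfies

$$\mathbb E[R_t^\pi\bar Y_t\mid H_{t-M}]=V_t^\pi,\qquad \mathbb E[(R_t^\pi)^2\mid H_{t-M}]\le K,\qquad \mathbb E(\hat V^\pi-V^\pi)^2\le\frac{MK}{N}.$$

The gain is in the estimator itself, and not only in its analysis. Take Bernoulli$(\eta)$ treatments, the policy that treats everyone, and outcomes $\bar Y_t$ that are independent random signs. Let $\rho_t$ be the weight of Zhou et al. For any mixing parameter, their estimator has error $N^{-1}\sum_t(\rho_t-1)\bar Y_t+O_p(1/N)$. The leading term has variance $\{\prod_mC_{\beta_m}(n,\eta)-1\}/N$.

### 4.2 Lower bounds

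**Theorem 4 (Minimax lower bound).** Let the treatments be independent Bernoulli$(\eta)$. Let $Z_{ti}$ consist of exogenous covariates and $(W_{t-1,j})_{j\in L_i}$, and let $\pi$ treat everyone in all $M$ periods. For every class $\Pi$ and every estimator $\tilde V$,

$$\sup\ \mathbb E|\tilde V-V^\pi|\ \ge\ \frac1{202}\min\Big\{1,\sqrt{K/N}\Big\},$$

where the supremum is over outcomes bounded by one that satisfy Assumption 2.

When $\Pi$ is separating, Theorems 3 and 4 determine the minimax mean squared error in this setting up to a factor $O(M)$. This holds for all $n$, $T$, $\eta$, orders and sets $L_i$. In particular, the dependence $\eta^{-\beta M}$ in the own-lag case cannot be removed.

Assumption 4 cannot be dropped either.

**Theorem 5 (One hidden covariate restores the exponent).** Consider the own-lag case with all other policy covariates exogenous. Let $M\ge2$, $\beta_m=\beta$, and $n=\beta k$ with an integer $k\ge10$. Let $e_{ti}=1/2+U_{ti}/4$, where $U_{ti}\in\{-1,0,1\}$ is an observed covariate that is not part of $Z_{ti}$. There is $c(M,\beta)>0$ such that, for the policy that treats everyone and every estimator,

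$$\sup\ \mathbb E(\tilde V-V^\pi)^2\ \ge\ c(M,\beta)\min\{1,\,n^{\beta M}/T\}.$$

The supremum is over the potential values of $U$ and over outcomes bounded by one that satisfy Assumption 2.

The weights of Zhou et al. (2026) remain unbiased here, so their exponent is optimal in this case. The proofs are in Appendices C and D.

## 5 Policy Learning

### 5.1 Finding an optimal policy

Let $J$ bound the number of distinct policies in $\Pi^M$ when rules are restricted to the sets $\mathcal Z_{ti}$. For the linear class in dimension $q$, with covariates taking at most $v$ values, Sauer's lemma allows $J=(v+1)^{qM}$.

Following the truncation idea of Catoni (2012), let $\psi(u)=\max\{-1,\min\{1,u\}\}$ and define

$$\hat\pi\in\arg\max_{\pi\in\Pi^M}\sum_{t=M}^T\psi(\lambda R_t^\pi\bar Y_t),\qquad \lambda=\sqrt{\frac{M\log(2J)}{NK}}.$$

### 5.2 Regret analysis

**Theorem 6 (Regret bound).** Under Assumptions 1–4, the expected regret of $\hat\pi$ is at most $4\sqrt{MK\log(2J)/N}$.

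In the own-lag case, the dependence on $n$ through $K$ is $n^{\beta/2}$. The corresponding factor in Theorem A.4 of Zhou et al. (2026) is $n^{\beta M}$. The new exponent is optimal.

**Theorem 7 (Regret lower bound).** Let $M\ge2$, $\beta_m=\beta$ and $T\ge2dM$, and let the treatments be independent Bernoulli$(\eta)$. Divide time into $d$ consecutive segments of length at least $\lfloor T/d\rfloor$, and let $c_t\in\{0,1\}^d$ indicate the segment of $t$. Let $\Pi$ be the linear class with covariates

$$Z_{ti}=(1,i,\dots,i^\beta,\ W_{t-1,i},\ c_t).$$

For every learning procedure, there are outcomes bounded by one and satisfying Assumption 2 under which the expected regret is at least

$$\frac1{453}\min\Big\{1,\sqrt{C_\beta(n,\eta^M)\,d/T}\Big\}.$$

This class satisfies Assumption 3 by Proposition 1(a), with $q=d+\beta+2$ and $v\le2nd$. For $d\ge\beta+2$, the two regret bounds agree up to a factor $O(M\sqrt{\log(2nd)})$.

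## 6 Application

The rules in the Iraq study of Zhou et al. (2026) use a district's aid and number of attacks in the previous week. Their expanded class adds population density, which is constant over time. Set aside the districts whose treatment they hold fixed, and suppose that the remaining densities are distinct. By Proposition 1(a), the expanded class is 1-separating.

Suppose that Assumption 2 is imposed on this class with $M\ge2$ and order one for the most recent week. Consider a district whose aid affects attacks anywhere in a given week. If the order for the preceding week is one, Theorem 2 says that the district's attacks in that preceding week cannot respond to that week's aid in any other district. If the order is two, they can respond to at most two other districts. The model is then incompatible with widespread same-week spillovers onto such districts.

This is a statement about the assumption, and we have not reanalyzed the data. Their propensity model uses covariates outside the policy class, so Theorem 3 does not apply to that study as specified.

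## 7 Conclusion

Imposed on a separating class that uses each unit's previous treatment, sequential additivity limits the number of interacting units over the whole window. With known local assignment, this removes the horizon from the exponent of $n$ in the minimax error. Without local assignment, the original exponent can be necessary.

Several questions remain. Our results use the exact model for the whole class, and do not apply if it is assumed for one policy only. It would be useful to have a version for approximate additivity and to treat estimated propensity scores. The remaining factors of $M$ between our bounds are also open.

# Supplementary Appendix

## A Separating classes

**Proof of Proposition 1.** We omit the index $t$. Suppose that

$$\sum_{S,z_S}c_{S,z_S}\prod_{i\in S}\pi(i,z_i)=0\quad\text{for all }\pi\in\Pi.\tag{A.1}$$

*(a)* We use a finite-difference argument familiar from Varchenko and Gelfand (1987). Consider the linear class, and choose $(S,z_S)$ with a nonzero coefficient and $|S|$ maximal.

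The vectors $z_i$, $i\in S$, are linearly independent, because their subvectors $s_i$ are. No other covariate value lies in their span. Indeed, if $z\in\mathcal Z_j$ equals $\sum_{i\in S}a_iz_i$, then $s_j=\sum_{i\in S}a_is_i$. This forces $j\in S$ and $z=z_j$.

Hence some $\gamma_0$ is orthogonal to these $z_i$ and to no other covariate value. Small perturbations of $\gamma_0$, orthogonal to no value, produce all $2^{|S|}$ decision patterns on the $z_i$ and leave every other decision unchanged. Take the alternating sum of (A.1) over these patterns. Every term that omits some $(i,z_i)$ with $i\in S$ cancels. By maximality, only $c_{S,z_S}$ remains, so it is zero. This is a contradiction.

For the logistic class, (A.1) is real analytic in $\gamma$ and so holds on all of $\mathbb R^q$. Scaling $\gamma$ to infinity gives (A.1) for each linear rule whose $\gamma$ is orthogonal to no covariate value. The argument above used only such rules.

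*(b)* Again (A.1) holds on $\mathbb R^q$. Let $s_i$ now be the given scalar coordinate, and let $\tau$ be its coefficient. Fix the other coefficients so that distinct values in each $\mathcal Z_i$ have distinct scores. Then

$$\pi(i,z)=\frac{a_iw_{iz}}{1+a_iw_{iz}},\qquad a_i=e^{\tau s_i},$$

where the $w_{iz}>0$ are distinct for each $i$.

Clearing denominators in (A.1) gives a polynomial in $(a_1,\dots,a_n)$ that vanishes along this curve. By independence over $\mathbb Q$, distinct monomials become exponentials in $\tau$ with distinct rates. The polynomial is therefore zero, and (A.1) holds for all positive $a_1,\dots,a_n$.

For each $i$, the functions $1$ and $a\mapsto aw_{iz}/(1+aw_{iz})$ are linearly independent, since the poles differ. So are their tensor products, and all coefficients vanish. ∎

## B Proofs of the structural results

Fix a window, its preceding history and an outcome $Y$. Let $\mathcal Q_m$ be the linear span of $\{Q_m^\pi:\pi\in\Pi^M\}$, viewed as functions of $x_{\le m}$. By Assumption 2, each element has degree at most $\beta_m$ in $x_m$.

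At step $m$, let $D_iF=F|_{x_{mi}=1}-F|_{x_{mi}=0}$ and $D_S=\prod_{i\in S}D_i$.

**Lemma A.1.** Let $m\ge2$, and let $\Pi$ be $\beta_m$-separating in period $m$. For $F\in\mathcal Q_m$, $S\subseteq[n]$ and arbitrary real functions $p_i,g_i$,

$$\prod_{i\in S}g_i(Z_{mi})\cdot\mathsf E_pD_SF\in\mathcal Q_{m-1}.$$

*Proof.* First let $S=\emptyset$. By separation, there are rules $\pi^1,\dots,\pi^r\in\Pi$ and constants $c_1,\dots,c_r$ such that

$$\prod_{i\in I}p_i(z_i)=\sum_lc_l\prod_{i\in I}\pi^l(i,z_i)$$

for all $|I|\le\beta_m$ and all values $z_i$. Since $F$ has degree at most $\beta_m$ in $x_m$, it follows that $\mathsf E_pF=\sum_lc_l\mathsf E_{\pi^l}F$. Each $\mathsf E_{\pi^l}$ maps $\mathcal Q_m$ into $\mathcal Q_{m-1}$, because the rule for period $m$ can be chosen independently of the later rules.

For general $S$, multilinearity shows that the expression in the lemma equals

$$\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,\mathsf E_{p^I}F,$$

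where $p^I_i$ is $g_i$ on $I$, zero on $S\setminus I$, and $p_i$ elsewhere. The first case applies to each term. ∎

**Lemma A.2.** Let Assumptions 2 and 3 hold. For an interaction $A$ and arbitrary real functions $a_{mi},p_{mi}$, define

$$F_M=Y,\qquad F_{m-1}=\prod_{i\in A_m}a_{mi}(Z_{mi})\cdot\mathsf E_{p_m}D_{A_m}F_m .$$

If $A\notin\mathcal A$, then $F_0=0$.

*Proof.* We prove the following statement by backward induction on $m$:

$$gF_m\in\mathcal Q_m\quad\text{for every function } g \text{ of }(x_{mi})_{i\in L(B_{m+1})}.\tag{A.2}$$

It holds for $m=M$, where $g$ is constant.

Assume (A.2) at $m$, and put $C=L(B_{m+1})\setminus A_m$. Then $B_m$ is the disjoint union of $A_m$ and $C$. For $u\in\{0,1\}^C$, let

$$G_u=\mathbb 1\{x_{mi}=u_i\text{ for all }i\in C\}\,F_m .$$

By (A.2), $G_u\in\mathcal Q_m$.

For one coordinate $x$ with difference operator $D$, any function $F$ satisfies

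$$F=x\,D(\mathbb 1\{x=1\}F)+(x-1)\,D(\mathbb 1\{x=0\}F).$$

Applying this to each coordinate in $C$ gives

$$\mathsf E_{p_m}D_{A_m}F_m=\sum_u\ \prod_{i\in C}\{p_{mi}(Z_{mi})-1+u_i\}\cdot\mathsf E_{p_m}D_{B_m}G_u.\tag{A.3}$$

Let $m\ge2$. By (A.3) and Lemma A.1 with $S=B_m$,

$$F_{m-1}\prod_{i\in B_m}g_i(Z_{mi})\in\mathcal Q_{m-1}\quad\text{for arbitrary functions } g_i .$$

Each $Z_{mi}$ determines the previous treatments in $L_i$. These products therefore span all functions of $(x_{m-1,j})_{j\in L(B_m)}$, which proves (A.2) at $m-1$.

If $A\notin\mathcal A$, then $|B_m|>\beta_m$ for some $m$. At that step, every $D_{B_m}G_u$ vanishes because $G_u$ has degree at most $\beta_m$. By (A.3), $F_{m-1}=0$, and hence $F_0=0$. ∎

**Proof of Theorem 1.** Take $a\equiv1$ and $p\equiv0$ in Lemma A.2. Then $F_0$ is the coefficient of the monomial $A$ in $Y$, which proves (1).

For the converse, it suffices to consider one admissible monomial. We claim that $Q_m^\pi$ depends on $x_m$ only through $B_m$, and on each earlier $x_l$ only through $A_l$. This is true for $m=M$. Averaging over $x_m$ involves only the $Z_{mi}$ with $i\in B_m$, so it adds dependence only on the coordinates $L(B_m)$ of $x_{m-1}$. The claim follows by induction. The degree in $x_m$ is thus at most $|B_m|\le\beta_m$. ∎

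The next fact is from Linial and Radhakrishnan (2005). We include a proof.

**Lemma A.3.** Let $\ell$ be an affine function with $r$ nonzero slopes. If $G\not\equiv0$ and $\ell G=0$ on the cube, then $r\le2\deg G$.

*Proof.* Fix the variables absent from $\ell$ so that $G$ remains nonzero. This does not raise its degree. Write $G=\sum_Sg_S\prod_{j\in S}x_j$, let $k$ be its degree, and let $a_j$ be the slopes of $\ell$. For $|S|=k$, put $f_S=g_S/\prod_{j\in S}a_j$.

The terms of degree $k+1$ in $\ell G$ vanish, so $\sum_{j\in I}f_{I\setminus j}=0$ whenever $|I|=k+1$. Expanding the squares gives the identity

$$\sum_{|I|=k+1}\Big(\sum_{j\in I}f_{I\setminus j}\Big)^2=\sum_{|I|=k-1}\Big(\sum_{j\notin I}f_{I\cup j}\Big)^2+(r-2k)\sum_{|S|=k}f_S^2 .$$

The left side is zero and $f\ne0$, so $r\le2k$. ∎

**Proof of Theorem 2.** Write $x=W_{t-1}$ and $\beta=\beta_{M-1}$. Let $F(x)$ be the effect of $W_{ti}$ in the second condition, with the other treatments of period $t$ fixed at the stated values. Choose $x^\circ$ with $F(x^\circ)\ne0$.

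By Lemma A.1 with $S=\{i\}$ and constant $p$, the function

$$G(x)=F(x)\,\mathbb 1\{Z_{ti}(x)=Z_{ti}(x^\circ)\}$$

has degree at most $\beta$. It is nonzero, and it vanishes unless $Y_{t-1,i}(x)=Y_{t-1,i}(x^\circ)$. Lemma A.3 gives the first bound.

If $Z_{ti}$ determines $x_i$, then $G=\mathbb 1\{x_i=x_i^\circ\}\,G'(x_{-i})$ with $\deg G'\le\beta-1$. Applying Lemma A.3 to $G'$ gives the second bound.

For attainment, take $M=2$, $\beta\ge2$ and $i>2(\beta-1)$. Let the policy covariates be the own lag, the own lagged outcome and exogenous variables. Let $Y_{t-1,i}$ be the mean of $x_1,\dots,x_{2\beta-2}$, let

$$Y_{ti}=W_{ti}\prod_{j<\beta}(x_{2j-1}-x_{2j}),$$

and set all other outcomes to zero. Wherever the product is nonzero, $Y_{t-1,i}=1/2$, so any rule for unit $i$ depends only on $x_i$. Hence $Q_1^\pi$ has degree at most $\beta$. For $Y_{t-1,i}$, it has degree at most one. Assumption 2 therefore holds with orders $(\beta,1)$. ∎

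## C Proofs of the upper bounds

**Proof of Theorem 3.** All expectations in the first two steps are conditional on $H_{t-M}$.

*Unbiasedness.* By independence and multilinearity, any $F(x_{\le m})$ satisfies

$$\mathbb E\Big[F\prod_{i\in S}\xi_{mi}\,\Big|\,x_{<m}\Big]=\prod_{i\in S}(\pi_{mi}-e_{mi})\cdot\mathsf E_{e_m}D_SF .$$

By Assumption 4, both $e_{mi}$ and $\pi_{mi}-e_{mi}$ are functions of $Z_{mi}$. Iterating the display shows that $\mathbb E[\xi_A\bar Y_t]$ is the quantity $F_0$ of Lemma A.2, with $a=\pi-e$ and $p=e$. It therefore vanishes for $A\notin\mathcal A$. Consequently,

$$\mathbb E[R_t^\pi\bar Y_t]=\sum_{\text{all }A}\mathbb E[\xi_A\bar Y_t]=\mathbb E\Big[\bar Y_t\prod_{m,i}(1+\xi_{mi})\Big]=V_t^\pi ,$$

since the last product is the likelihood ratio of the policy to the design.

*Second moment.* Put $\kappa=1/\eta-1$. Given $x_{<m}$, the $\xi_{mi}$ are independent and centered, with variance at most $\kappa$. We show that any family $\mathcal F$ of interactions satisfies

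$$\mathbb E\Big(\sum_{A\in\mathcal F}\xi_A\Big)^2\le\sum_{A\in\mathcal F}\kappa^{|A|}.$$

Group the sum by the last period, as $\sum_SR_S\prod_{i\in S}\xi_{Mi}$. By orthogonality, its second moment given $x_{<M}$ is at most $\sum_S\kappa^{|S|}R_S^2$. Each $R_S$ is a sum of the same kind over $M-1$ periods, so induction proves the claim.

*Mean squared error.* Split the errors $R_t^\pi\bar Y_t-V_t^\pi$ according to $t$ modulo $M$. Each subsequence is a martingale difference sequence with conditional variances at most $K$. By the Cauchy–Schwarz inequality over the $M$ subsequences, the total has second moment at most $MNK$. ∎

**Proof of Theorem 6.** Let $\delta_t=\psi(\lambda R_t^\pi\bar Y_t)-\lambda V_t^\pi$ and $S^\pi=\sum_t\delta_t$. Since $e^{\pm\psi(u)}\le1\pm u+u^2$ for all $u$, Theorem 3 gives

$$\mathbb E[e^{\pm\delta_t}\mid H_{t-M}]\le e^{\lambda^2K}.$$

Iterate this within each residue class modulo $M$, and apply Hölder's inequality across the classes. This yields $\mathbb Ee^{\pm S^\pi/M}\le e^{\lambda^2KN/M}$.

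Summing over the at most $J$ policies and both signs, and using Jensen's inequality, we obtain

$$\mathbb E\max_\pi|S^\pi|\le M\log(2J)+\lambda^2KN .$$

The regret is at most $2\max_\pi|S^\pi|/(\lambda N)$. Substituting $\lambda$ completes the proof. ∎

## D Proofs of the lower bounds

In each proof, we draw the potential outcomes and covariates from a prior before the experiment. The worst-case risk is at least the average risk.

We write $\mathcal H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. It is subadditive over products, and the total variation distance satisfies $\mathrm{TV}\le\mathcal H$.

### D.1 Bernoulli assignment

Define

$$h(x)=\frac1K\sum_{A\in\mathcal A}\ \prod_{(m,i)\in A}\frac{x_{mi}-\eta}{\eta}.$$

Each factor equals $1/\eta-1\ge1$ or $-1$, and has mean zero and variance $1/\eta-1$. Therefore

$$|h|\le1,\qquad h(\mathbf 1)=1,\qquad \mathbb Eh=\mathbb Eh^2=1/K\le1/2 .$$

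For $t\ge M$, give all units the outcome

$$Y_{ti}=\zeta_t+\theta_t\,h(W_{t-M+1},\dots,W_t),\qquad|\theta_t|\le1/2,$$

and set earlier outcomes to zero. The $\zeta_t$ are independent with density $f(u)=2\cos^2(\pi u)$ on $[-1/2,1/2]$. These outcomes are bounded by one. They have the form (1), so they satisfy Assumption 2 by Theorem 1.

Since $\int\{(\sqrt f)'\}^2=\pi^2$, two shifts of $f$ by $a$ and $a'$ have $\mathcal H^2\le\pi^2(a-a')^2$. Suppose that $\theta_t$ changes from $\varepsilon$ to $-\varepsilon$ on $k$ windows. The total variation distance $\mathrm{TV}_W$ between the two laws of the outcomes, given all treatments $W$, then satisfies

$$\mathbb E\,\mathrm{TV}_W\le2\pi\varepsilon\sqrt{k/K}.\tag{A.4}$$

**Proof of Theorem 4.** Let all $\theta_t$ equal $\theta=\pm\varepsilon$, with equal probabilities, where

$$\varepsilon=\frac{\min\{1,\sqrt{K/N}\}}{16\pi}.$$

By (A.4), $\mathbb E\,\mathrm{TV}_W\le1/8$.

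Let $\bar Y$ and $\bar h$ be the observed averages of $\bar Y_t$ and $h$ over the windows. Then $V^\pi=\bar Y+\theta(1-\bar h)$. Given $W$, Le Cam's two-point bound shows that the average absolute error is at least $\varepsilon(1-\bar h)(1-\mathrm{TV}_W)$.

We have $0\le1-\bar h\le2$ and $\mathbb E(1-\bar h)\ge1/2$. The risk is therefore at least $\varepsilon(1/2-2/8)=\varepsilon/4$, and $64\pi<202$. ∎

**Proof of Theorem 7.** Here $K=C_\beta(n,\eta^M)\ge3\binom n\beta$, and

$$Kh(\mathbf 0)=\sum_{l\le\beta}(-1)^l\binom nl=(-1)^\beta\binom{n-1}\beta .$$

Hence $h(\mathbf 0)\le1/3$.

In each segment, choose $k=\lfloor T/d\rfloor-M+1$ windows that lie wholly inside it. Then $T/(2d)\le k\le T/d$. Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. Put $\theta_t=\varepsilon\sigma_j$ on the chosen windows of segment $j$ and $\theta_t=0$ elsewhere, with

$$\varepsilon=\frac{\min\{1,\sqrt{Kd/T}\}}{12\pi}.$$

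Up to a term that does not depend on the policy, its value is $(\varepsilon k/N)\sum_j\sigma_ja_j$. Here $a_j\in[-1,1]$ is the average value of $h$ under the policy in the chosen windows of segment $j$. It is determined by the policy and the observed treatments.

The class contains the rule $\mathbb 1(\sigma^\top c_t>0)$. Using this rule in every period gives

$$\mathbb E[\sigma_ja_j]=\{1-h(\mathbf 0)\}/2\ge1/3 .$$

For a learned policy, $a_j$ is a function of the data. Conditioning on the other signs and applying (A.4) gives $\mathbb E[\sigma_ja_j]\le1/6$. The expected regret is at least $\varepsilon kd/(6N)\ge\varepsilon/12$, and $144\pi<453$. ∎

### D.2 A hidden covariate

**Proof of Theorem 5.** Divide the units into $\beta$ groups of size $k$, and time into $\nu=\lfloor T/M\rfloor$ blocks of length $M$. Outcomes are zero except at the end of each block, and $U=0$ in any leftover periods. Let $\theta=\pm\varepsilon$ with equal probabilities. Given $\theta$, the blocks are drawn independently as follows.

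*Construction.* For each group $g$ and period $m$, draw a uniform sign $\sigma_{gm}$ and a uniformly random member of the group. Let $y_{gm}$ be that member's treatment in period $m$, coded as $\pm1$. Let $C_g$ contain period $1$, and each other period independently with probability $2/3$. For $m\in C_g\setminus\{1\}$, write $m^-$ for the preceding element of $C_g$.

All units of group $g$ share the covariate

$$U_{gm}=\begin{cases}0,&m=1,\\ \sigma_{gm}\,y_{g,m^-},&m\in C_g\setminus\{1\},\\ \sigma_{gm},&m\notin C_g.\end{cases}$$

With an independent sign $\sigma_0$ of mean $\theta$, all units share the final outcome

$$Y=\sigma_0\prod_g\Big\{y_{g,\max C_g}\prod_{m\in C_g\setminus\{1\}}(-\sigma_{gm})\Big\}.$$

This involves the treatments of $\beta$ units, so Assumption 2 holds by Theorem 1. If everyone is treated, $Y$ has mean $\theta\Delta$, where $\Delta=3^{-\beta(M-1)}$ is the probability that every $C_g$ equals $\{1\}$.

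*The observed law.* Given $\sigma_0$, the sets $C_g$ and the selected units, each $U_{gm}$ with $m\ge2$ is a fresh uniform sign. Thus $(U,W)$ is independent of these hidden quantities and of $\theta$. Substituting $\sigma_{gm}=U_{gm}y_{g,m^-}$ gives

$$Y=\sigma_0\prod_g\Big\{y_{g1}\prod_{m\in C_g\setminus\{1\}}(-U_{gm}y_{gm})\Big\}.$$

Let $\bar y_{gm}$ be the group mean of the coded treatments. Averaging over the hidden quantities yields

$$\mathbb E_\theta[Y\mid U,W]=\theta G,\qquad G=\prod_g\Big\{\bar y_{g1}\prod_{m=2}^M\frac{1-2U_{gm}\bar y_{gm}}3\Big\}.$$

Given $U$, the factors are independent. For $m\ge2$, the variable $U_{gm}\bar y_{gm}$ has mean $1/2$ and variance $3/(4k)$. Hence

$$\mathbb EG^2=1/\Gamma,\qquad\Gamma=k^\beta(3k)^{\beta(M-1)}.$$

One block contributes $\mathbb E\{2-2\sqrt{1-\varepsilon^2G^2}\}\le2\varepsilon^2/\Gamma$ to the squared Hellinger distance between the two values of $\theta$. For the whole data set, $\mathcal H\le\varepsilon\sqrt{2\nu/\Gamma}$.

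Choose $\varepsilon=\min\{1,\sqrt{\Gamma/\nu}\}/6$, so that $\mathcal H\le1/4$. Since $\Gamma\Delta^2=k^\beta(k/3)^{\beta(M-1)}\ge32$, we also have $\mathcal H/\sqrt\nu\le\varepsilon\Delta/4$.

*The risk.* Write $V^\pi=(\nu/N)V'$, where $V'$ is the average over blocks of the outcome when everyone is treated. Let $\|\cdot\|$ be the $L^2$ norm under the prior and the design, and let $s$ be the sign of $\theta$. Then

$$\mathbb E[sV']=\varepsilon\Delta,\qquad\|V'\|\le\varepsilon\Delta+\nu^{-1/2}.$$

For any estimator $\tilde V'$, the Cauchy–Schwarz inequality gives $\mathbb E[s\tilde V']\le\mathcal H\|\tilde V'\|$. With $\varrho=\|\tilde V'-V'\|$, it follows that

$$\varepsilon\Delta\le\varrho+\mathcal H(\varrho+\varepsilon\Delta+\nu^{-1/2})\le\tfrac54\varrho+\tfrac12\varepsilon\Delta .$$

Thus $\varrho\ge2\varepsilon\Delta/5$. Finally, $\nu/N\ge1/(2M)$ and $\Gamma/\nu\ge(n/\beta)^{\beta M}/T$, which gives the stated bound. ∎
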